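# An $O(1/n)$ rate for split equality problems and Rademacher–Lipschitz monotone variational inequalities on bounded sets in UMD Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Hilbert spaces, split equality problems and Lipschitz monotone variational inequalities can be solved with error $O(1/n)$ after $n$ operator evaluations. The usual proofs need a bounded strongly convex regularizer, which does not exist on the unit ball of $L^p$ for $p>2$. We prove that the rate $O(1/n)$ nevertheless holds on bounded closed convex sets in every UMD Banach space, for monotone operators that are Lipschitz with respect to Rademacher sums. This class contains all bounded affine monotone operators. The algorithm is deterministic and needs no operator norm or Lipschitz constant. Each iteration solves one auxiliary problem that requires no operator evaluation, and its regularizer is explicit in Lebesgue spaces. For consistent split equality problems between $L^p$ and $L^r$, $1<p,r<\infty$, this gives the optimal order $1/n$ for the residual. A regularized version converges strongly when the spaces are also uniformly convex and the operators are inverse strongly monotone. We give applications to radiation therapy and to matrix games.

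**Mathematics Subject Classification:** 47J20; 47J25; 46B09; 90C25

**Keywords:** Split equality problems; Variational inequality problems; UMD spaces; Burkholder functions; Self-adaptive step size; Rate of convergence

## 1 Introduction

Let $K$ be a closed convex subset of a real Banach space $X$ and let $F:K\to X^*$. The variational inequality problem of Stampacchia [2] asks for $x\in K$ with

$$\langle Fx,x-v\rangle\le 0\quad\text{for all }v\in K. \tag{1.1}$$

We write $\mathrm{VIP}(K,F)$ for its solution set. The supremum over $v$ of the left side is the *gap* of $x$.

Censor and Elfving [3] introduced the split feasibility problem, which became a model for intensity-modulated radiation therapy (IMRT) [4]. Moudafi [5] proposed the split equality problem, in which two unknowns are linked by $Ax=By$. López et al. [6] removed the operator norm from the step size, and Schöpfer et al. [7] treated split feasibility in Banach spaces. Batra et al. [1] combined split equality with variational inequalities, inclusions and fixed point constraints in Hilbert spaces. They applied their self-adaptive method to two treatment machines that must deliver the same dose.

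The paper [1] gives no rate of convergence. Its application also shows that Hilbert norms are not always the relevant ones: intensities are bounded pointwise, and doses are judged by equivalent uniform doses, which are $L^r$ means. We therefore ask whether the Hilbert space rate survives in such norms, independently of the discretization.

Nemirovski [8] obtained the rate $1/n$ for the weaker Minty gap when $K$ carries a bounded strongly convex function. Halpern-type methods give this order for stronger error measures in Hilbert spaces [9, 10], and it is optimal already for linear equations [11]. For recent self-adaptive methods with Euclidean or diagonal metrics, see [12, 13].

On the unit ball of $\ell_N^p$ with $p>2$, however, every $1$-strongly convex function oscillates by at least $N^{1-2/p}/2$. Smooth convex minimization there has the rate $n^{-1-2/p}$ [14], which cannot be improved in high dimension [15]. Applied to $\|Ax-By\|_r^2$ with $r\ge2$, it gives a residual of order only $n^{-1/2-1/p}$. Sherman [16] overcame this obstruction for games between a box and a simplex, and his technique was extended in [17, 18]. These methods build their regularizers from the absolute values of the data.

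We show that for linear couplings, and for a class of nonlinear operators, the obstruction disappears in every UMD space. Let $Q_i\subset X_i$ be bounded, closed and convex, let $F_i:Q_i\to X_i^*$, and let $A:X_1\to Z$ and $B:X_2\to Z$ be bounded linear operators. The solution set of interest is

$$\Gamma=\{(x,y): x\in \mathrm{VIP}(Q_1,F_1),\ y\in\mathrm{VIP}(Q_2,F_2),\ Ax=By\}. \tag{1.2}$$

Theorem 3.5 gives a gap of order $1/n$ in (1.1) for bounded $K$ and monotone Rademacher–Lipschitz $F$. Theorem 3.6 applies it to (1.2). To our knowledge the rate is new even for $F_1=F_2=0$ and general bounded operators on $L^4$.

The algorithm is an optimistic method in the sense of Popov [19] and Rakhlin and Sridharan [20]. Its regularizer depends on the past increments of the iterates and is built from Burkholder's functions [21, 22]. Foster et al. [23] used such functions in online learning to bound regret by a Rademacher sum of the loss vectors. We use them to obtain a *negative* Rademacher sum of the increments, which takes over the role of strong convexity.

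## 2 Preliminaries

All spaces are real. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs on a probability space $\Omega$. For a finite sequence $(\delta_k)$ in a Banach space, put

$$[\delta_k]_k=\Big(\mathbb E\Big\|\sum_k\varepsilon_k\delta_k\Big\|^2\Big)^{1/2}.$$

By the contraction principle, this quantity does not increase when the terms are multiplied by numbers in $[0,1]$. For $e_k\in X^*$ and $\delta_k\in X$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_k\langle e_k,\delta_k\rangle\Big|=\Big|\mathbb E\Big\langle\sum_k\varepsilon_ke_k,\sum_k\varepsilon_k\delta_k\Big\rangle\Big|\le[e_k]_k\,[\delta_k]_k. \tag{2.1}$$

**Definition 2.1** A Banach space $X$ is a *UMD space* if, for some $\beta<\infty$,

$$\mathbb E\Big\|\sum_k\sigma_kd_k\Big\|^2\le\beta^2\,\mathbb E\Big\|\sum_kd_k\Big\|^2 \tag{2.2}$$

for all finite $X$-valued martingale difference sequences $(d_k)$ and all signs $\sigma_k$. The least such $\beta$ is denoted by $\beta(X)$.

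The signs may also be predictable, as one sees by splitting $d_k$ into $d_k1_{\{\sigma_k=1\}}$ and $d_k1_{\{\sigma_k=-1\}}$.

**Lemma 2.2** [24, 25]

(i) *UMD spaces are reflexive, and $\beta(X^*)=\beta(X)$. The constant of a finite $\ell^2$-sum is the largest constant of its summands.*

(ii) *For $1<p<\infty$, the space $L^p$ and the Schatten class $S^p$ satisfy $\beta\le C\max\{p,p/(p-1)\}$ with an absolute constant $C$.*

For vectors of length $N$ or $N\times N$ matrices, changing $1/p$ by at most $1/\log(2N)$ changes the norm by a factor of at most $e$. Hence $\beta(\ell^p_N)$ and $\beta(S^p_N)$ are $O(\log 2N)$, uniformly in $1\le p\le\infty$.

**Definition 2.3** A mapping $F:K\to X^*$ is called

(i) *monotone* if $\langle Fu-Fv,u-v\rangle\ge0$ for all $u,v\in K$;

(ii) *inverse strongly monotone* if there is $\tau>0$ with $\langle Fu-Fv,u-v\rangle\ge\tau\|Fu-Fv\|^2$ for all $u,v\in K$.

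A mapping $F$ from $K$ into any Banach space is called

(iii) *Rademacher–Lipschitz* with constant $L$ if, for all finite families $u_k,v_k\in K$ and $t_k>0$,

$$[t_k(Fu_k-Fv_k)]_k\le L\,[t_k(u_k-v_k)]_k.$$

Condition (iii) is the Rademacher form of the $\gamma$-Lipschitz condition of [26]. It implies Lipschitz continuity and is preserved by sums and compositions.

**Lemma 2.4** *The following mappings are Rademacher–Lipschitz:*

(i) *every bounded affine mapping, with $L$ equal to the norm of its linear part;*

(ii) *every $L$-Lipschitz mapping between Hilbert spaces, with the same $L$;*

(iii) *every $F:K\subset L^p\to L^r$, $1<p,r<\infty$, such that $|Fu-Fv|\le W|u-v|$ for a bounded positive linear operator $W$. Here $L\le C_{p,r}\|W\|$.*

*Proof* Linear maps commute with sums, which gives (i). In Hilbert space $[\delta_k]_k^2=\sum\|\delta_k\|^2$, which gives (ii). In $L^p$, the Khintchine–Kahane inequalities make $[\delta_k]_k$ equivalent to $\|(\sum|\delta_k|^2)^{1/2}\|_p$. Positivity gives $(\sum(W|\delta_k|)^2)^{1/2}\le W(\sum|\delta_k|^2)^{1/2}$, and (iii) follows. □

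**Lemma 2.5** [27] *Let $K$ be a nonempty bounded closed convex subset of a reflexive space. Let $g:K\times K\to\mathbb R$ be continuous and convex in its second argument. Suppose that $g(z,z)=0$ and $g(z,v)+g(v,z)\le0$ for all $z,v\in K$. Then some $z\in K$ satisfies $g(z,v)\ge0$ for all $v\in K$.*

**Definition 2.6** A *Burkholder system* on $X$ with constant $\Lambda\ge1$ consists of a normed space $\mathcal Y$, linear maps $J_k:X\to\mathcal Y$ $(k\ge1)$, and a continuous function $R:X\times\mathcal Y\to\mathbb R$ such that:

(B1) $R(0,0)=0$, $R(-z,-Y)=R(z,Y)$, and $R(z,\cdot)$ is concave;

(B2) $\delta\mapsto R(z+\delta,Y+J_k\delta)$ is convex for all $z$, $Y$ and $k$;

(B3) $R(z,Y)\le\Lambda-\|Y\|$ whenever $\|z\|\le1$;

(B4) $\|J_k\|\le\Lambda$, and $[\delta_k]_k\le\|\sum_kJ_k\delta_k\|$ for all finite sequences.

Multiplying the norm of $X$ by a positive number gives an isometric space, so it does not affect $\Lambda$. Systems on finitely many spaces give a system on their $\ell^2$-sum: take the $\ell^1$-sum of the spaces $\mathcal Y$, add the functions $R$, and add the constants.

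The next two constructions use Burkholder's extremal functions [21, 22]. We verify the properties we need, including concavity in $Y$.

**Lemma 2.7** *Every UMD space has a Burkholder system with $\Lambda=\beta(X)$.*

*Proof* Write $\beta=\beta(X)$ and $V(z,y)=\beta^2\|z\|^2-\|y\|^2$. Define

$$\Psi(z,y)=\inf\ \mathbb E\,V\Big(z+\sum_kd_k,\ y+\sum_k\sigma_kd_k\Big).$$

The infimum runs over finite mean-zero martingale difference sequences on finite probability spaces and over predictable signs. The function $\Psi$ is even and $\Psi\le V$. As an infimum of functions concave in $y$, it is concave in $y$.

For a lower bound, begin a martingale with the step $\varepsilon_1(z+y)/2$, given the sign $+1$, and the step $\varepsilon_2(z-y)/2$, given the sign $-1$. On the event $\varepsilon_1=\varepsilon_2=1$, the martingale and its transform are at $(z,y)$. Continue with any admissible sequence on that event, and stop otherwise. Then (2.2) gives

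$$\Psi(z,y)\ge-V(z,y)-2V(y,z)\ge-2\beta^2(\|z\|^2+\|y\|^2).$$

Thus $\Psi(0,0)=0$ and $\Psi$ has at most quadratic growth.

Take a mean-zero first step with two values and continue almost optimally from each of them. This shows that $\delta\mapsto\Psi(z+\delta,y\pm\delta)$ is convex for either sign. So $\Psi$ is separately convex in $z+y$ and $z-y$. Being bounded on bounded sets, it is locally Lipschitz.

Now put

$$\mathcal Y=L^2(\Omega;X),\qquad J_k\delta=\varepsilon_k\delta,\qquad R(z,Y)=\frac1{2\beta}\,\mathbb E\,\Psi(z,Y).$$

The function $R$ is continuous because $\Psi$ is continuous with quadratic growth. Properties (B1), (B2) and (B4) are immediate. For $\|z\|\le1$ we have $R(z,Y)\le(\beta^2-\|Y\|^2)/(2\beta)\le\beta-\|Y\|$. □

For $1<p<\infty$, put

$$c=\max\Big\{p-1,\frac1{p-1}\Big\},\qquad\alpha=p\Big(\frac c{1+c}\Big)^{p-1},\qquad\kappa=\max\{1,\sqrt{p-1}\}.$$

Burkholder's elementary inequality [22] states that

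$$V(s,t):=t^p-c^ps^p\le U(s,t):=\alpha(t-cs)(s+t)^{p-1}\qquad(s,t\ge0).$$

Let $\Sigma=\{t\ge cs\}$ if $p\ge2$, and $\Sigma=\{t\le cs\}$ if $p<2$. Define $u=U$ on $\Sigma$ and $u=V$ elsewhere, so that $u\ge V$.

**Lemma 2.8** *Let $\mathcal Y=L^p(\ell^2)$ with its usual norm multiplied by $\kappa$, and let $J_k$ place a function in the $k$th coordinate. Then*

$$R(z,Y)=-\frac{\kappa}{pc^{p-1}}\int u(|z|,|Y|_{\ell^2})$$

*defines a Burkholder system on $L^p$ with $\Lambda=\kappa c$.*

*Proof* The functions $U,V$ and their gradients agree on $t=cs$. Also $u_s=0$ at $s=0$ and $u_t=0$ at $t=0$. Hence $(x,y)\mapsto u(|x|,|y|)$ is $C^1$ on $\mathbb R\times\ell^2$. Set

$$(\rho_1,\rho_2)=\begin{cases}\alpha p(p-1)(s+t)^{p-3}\,\big(s+t,\ (p-2)s\big),&p\ge2,\\ \alpha p(s+t)^{p-3}\,\big(s+t,\ (2-p)t\big),&p<2.\end{cases}$$

Differentiation gives

$$U_{ss}=-\rho_1-\rho_2,\qquad U_{st}=-\rho_2,\qquad U_{tt}=\rho_1-\rho_2.$$

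Moreover, $U_t=\alpha p(s+t)^{p-2}(t-(p-2)s)$ for $p\ge2$, and $U_t=\rho_1t$ for $p<2$. So $0\le\rho_2\le\rho_1$ and $0\le U_t\le\rho_1t$ on $\Sigma$. It follows that $u$ is nondecreasing and convex in $t$, and hence $u(|x|,|y|)$ is convex in $y$. This gives (B1).

Consider a line in $\mathbb R\times\ell^2$ with direction $(h,k)$, where $|k|\le|h|$. Put $h_1=h\operatorname{sgn}x$ and $k_1=\langle k,y\rangle/|y|$. Inside $\Sigma$, the second derivative along the line is

$$U_{ss}h^2+2U_{st}h_1k_1+U_{tt}k_1^2+\frac{U_t}{t}(|k|^2-k_1^2)\le\rho_1(|k|^2-h^2)-\rho_2(h_1+k_1)^2\le0.$$

Outside $\Sigma$ it is at most

$$p\max\{p-1,1\}\,t^{p-2}|k|^2-p(p-1)c^ps^{p-2}h^2\le0,$$

because there $t^{p-2}\le(cs)^{p-2}$, and $\max\{p-1,1\}\le(p-1)c^2$. After an arbitrarily small translation, a line meets the sets $s=0$, $t=0$ and $t=cs$ in finitely many points. So the function is concave on every such line, which gives (B2).

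Continuity of $R$ follows from $|u|\le C(s^p+t^p)$. If $\|z\|_p\le1$ and $\|Y\|=\kappa t$, then

$$R(z,Y)\le\frac{\kappa(c^p-t^p)}{pc^{p-1}}\le\kappa(c-t),$$

which is (B3). Finally, (B4) follows from Khintchine's inequality for $p\ge2$ and from Minkowski's inequality for $p<2$. □

## 3 Main results

Let $X$ be reflexive and carry a Burkholder system with constant $\Lambda$. Let $K\subset X$ be nonempty, bounded, closed and convex, and let $\varphi:K\to\mathbb R$ be convex and continuous. Until Theorem 3.5 we assume that $0\in K$ and $\operatorname{diam}K\le1$.

The algorithm receives weights $a_n\ge0$ and mappings $G_n:K\to X^*$, where $G_n$ may depend on the earlier iterates. They will be chosen in Theorem 3.5.

**Algorithm 3.1** Start with $\lambda=0$. The iterations are grouped into cycles. At the beginning of each cycle, set the numbers $k,b,\gamma$ and the vectors $w\in X$, $Y\in\mathcal Y$ and $s,e\in X^*$ to zero. Iteration $n$ has four steps.

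*Step 1.* Set $k\leftarrow k+1$ and $b\leftarrow b+a_n$. Put

$$\theta=s+G_n(w),\qquad\Phi(z,\cdot)=\langle\theta,z\rangle+b\varphi(z)+\lambda R(z,\cdot).$$

*Step 2.* Find $z_n\in K$ such that, with $Y'=Y+J_k(z_n-w)$,

$$\Phi(z_n,Y')\le\Phi\big(v,\ Y'+J_{k+1}(v-z_n)\big)\quad\text{for all }v\in K. \tag{3.1}$$

*Step 3.* Update, in this order,

$$\gamma\leftarrow\gamma+\langle e,w-z_n\rangle,\quad e\leftarrow G_n(z_n)-G_n(w),\quad s\leftarrow s+G_n(z_n),\quad Y\leftarrow Y',\quad w\leftarrow z_n.$$

*Step 4.* If $\|Y\|>3\Lambda$, set $\lambda\leftarrow\max\{\lambda,(\gamma+\|e\|)/\Lambda\}$ and begin a new cycle.

**Remark 3.2** In Hilbert space one can take $R(z,Y)=(\|z\|^2-\|Y\|^2)/2$. For $\varphi=0$ and $\lambda>0$, condition (3.1) then reads $z_n=P_K(-\theta/\lambda)$. In general, Step 2 replaces this projection. It uses no operator evaluation, and we assume that it is solved exactly.

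**Lemma 3.3** *Step 2 always has a solution.*

*Proof* Put $Y(z)=Y+J_k(z-w)$. For $z,v\in K$, let $m=(z+v)/2$ and

$$g(z,v)=\Phi\big(m,\ Y(z)+J_{k+1}(m-z)\big)-\Phi(z,Y(z)).$$

This function is continuous and vanishes for $v=z$. It is convex in $v$ by (B2). The points $Y(z)+J_{k+1}(m-z)$ and $Y(v)+J_{k+1}(m-v)$ have midpoint $Y(m)$. Concavity in the second argument, followed by (B2), gives

$$g(z,v)+g(v,z)\le2\Phi(m,Y(m))-\Phi(z,Y(z))-\Phi(v,Y(v))\le0.$$

By Lemma 2.5, some $z\in K$ satisfies $g(z,\cdot)\ge0$. For $v\in K$, the function

$$t\mapsto\Phi\big(z+t(v-z),\ Y(z)+tJ_{k+1}(v-z)\big)-\Phi(z,Y(z))$$

is convex, zero at $t=0$ and nonnegative at $t=1/2$. It is therefore nonnegative at $t=1$, which is (3.1). □

**Lemma 3.4** *Let $w_n$ be the value of $w$ in Step 1 of iteration $n$. Suppose that, for every finite set $I$ of iterations,*

$$[G_n(z_n)-G_n(w_n)]_{n\in I}\le L\,[z_n-w_n]_{n\in I}. \tag{3.2}$$

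*Then, for all $n\ge1$ and $v\in K$,*

$$\sum_{i=1}^n\Big(\langle G_i(z_i),z_i-v\rangle+a_i\big(\varphi(z_i)-\varphi(v)\big)\Big)\le51\Lambda^2L. \tag{3.3}$$

*Proof* Consider the first $m$ iterations of one cycle, renumbered $1,\dots,m$. The parameter $\lambda$ is constant on them. Let $\mathcal E$ be their contribution to the left side of (3.3). Write $\theta_k,\Phi_k,Y_k$ for the objects $\theta,\Phi,Y'$ of iteration $k$, and put

$$z_0=0,\qquad\Delta_k=z_k-z_{k-1},\qquad e_k=G_k(z_k)-G_k(z_{k-1}).$$

Set also $\theta_0=e_0=0$, $Y_0=0$ and $\Phi_0=\lambda R$.

Inequality (3.1) holds for $k=0$ as well, because $v\mapsto R(v,J_1v)$ is even, convex and zero at the origin. Applying it at index $k-1$ to the point $z_k$, we obtain

$$\Phi_{k-1}(z_{k-1},Y_{k-1})\le\Phi_{k-1}(z_k,Y_k)=\Phi_k(z_k,Y_k)-\langle\theta_k-\theta_{k-1},z_k\rangle-a_k\varphi(z_k).$$

Sum over $k$ and apply (3.1) at index $m$ to $v$. With $Y^+=Y_m+J_{m+1}(v-z_m)$, this gives

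$$\sum_{k=1}^m\Big(\langle\theta_k-\theta_{k-1},z_k-v\rangle+a_k\big(\varphi(z_k)-\varphi(v)\big)\Big)\le\lambda R(v,Y^+).$$

By construction, $G_k(z_k)=\theta_k-\theta_{k-1}+e_k-e_{k-1}$. Summation by parts therefore yields

$$\mathcal E\le\lambda R(v,Y^+)-\sum_{k=1}^{m-1}\langle e_k,\Delta_{k+1}\rangle+\langle e_m,z_m-v\rangle. \tag{3.4}$$

The second term, with its sign, is the current value of $\gamma$. Put $\gamma'=\gamma+\|e_m\|$. By (B3),

$$\mathcal E\le\lambda(\Lambda-\|Y^+\|)+\gamma'. \tag{3.5}$$

The cycle did not end before iteration $m$, so $\|Y_m\|\le3\Lambda+\Lambda$. From (2.1), (3.2) and (B4),

$$\gamma'\le L\,[\Delta_k]_{k\le m}^2+L\|\Delta_m\|\le L\|Y_m\|^2+L\le17\Lambda^2L.$$

By Step 4, it follows that $\lambda\Lambda\le17\Lambda^2L$ at all times.

*Case 1.* The cycle ends at iteration $m$. Then $\|Y^+\|\ge\|Y_m\|-\Lambda>2\Lambda$. If $\lambda^+$ is the updated parameter, (3.5) gives

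$$\mathcal E\le\gamma'-\lambda\Lambda\le(\lambda^+-\lambda)\Lambda.$$

These bounds telescope, so all completed cycles together contribute at most $17\Lambda^2L$.

*Case 2.* The cycle is unfinished at iteration $n$. Then (3.5) gives $\mathcal E\le\lambda\Lambda+\gamma'\le34\Lambda^2L$.

There is at most one unfinished cycle, and (3.3) follows. □

**Theorem 3.5** *Let $X$ be a UMD space, equipped with a Burkholder system with constant $\Lambda$; one may take $\Lambda=\beta(X)$. Let $K\subset X$ be nonempty, closed and convex, with diameter at most $D$. Let $\varphi:K\to\mathbb R$ be convex and continuous, and let $F:K\to X^*$ be Rademacher–Lipschitz with constant $L$. In each of the following cases, Algorithm 3.1 produces points $x_n\in K$ using at most $2n$ evaluations of $F$ and no knowledge of $L$.*

(i) *If $F$ is monotone, then*

$$\sup_{v\in K}\big\{\langle Fx_n,x_n-v\rangle+\varphi(x_n)-\varphi(v)\big\}\le\frac{51\Lambda^2LD^2}{n}.$$

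(ii) *If $F$ is the Gâteaux derivative of a convex function $f$, then*

$$(f+\varphi)(x_n)-\min_K(f+\varphi)\le\frac{204\Lambda^2LD^2}{n^2}.$$

*Proof* Translate $K$ so that it contains $0$, and divide the norm by $D$. This replaces $L$ by $LD^2$, so we may assume $D=1$. Put $x_0=0$.

(i) Choose

$$a_n=1,\qquad x_n=\frac1n\sum_{i=1}^nz_i,\qquad G_n(z)=nF\Big(\frac{(n-1)x_{n-1}+z}{n}\Big)-(n-1)Fx_{n-1}.$$

The only new evaluations in iteration $n$ are at $x_n$ and at $\tilde x_n=((n-1)x_{n-1}+w_n)/n\in K$. We have

$$G_n(z_n)-G_n(w_n)=n(Fx_n-F\tilde x_n),\qquad n(x_n-\tilde x_n)=z_n-w_n,$$

so (3.2) holds.

Fix $v\in K$ and put $E_n=n\langle Fx_n,x_n-v\rangle$. Since $z_n-x_n=(n-1)(x_n-x_{n-1})$ and $z_n-x_{n-1}=n(x_n-x_{n-1})$,

$$\langle G_n(z_n),z_n-v\rangle=E_n-E_{n-1}+n(n-1)\langle Fx_n-Fx_{n-1},x_n-x_{n-1}\rangle\ge E_n-E_{n-1}. \tag{3.6}$$

Sum (3.6), use $n\varphi(x_n)\le\sum_{i\le n}\varphi(z_i)$, and apply Lemma 3.4.

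(ii) Put $T_n=n(n+1)/2$ and choose

$$a_n=n,\qquad x_n=\frac{T_{n-1}x_{n-1}+nz_n}{T_n},\qquad G_n(z)=nF\Big(\frac{T_{n-1}x_{n-1}+nz}{T_n}\Big).$$

As $n^2/T_n\le2$, the contraction principle gives (3.2) with $2L$ in place of $L$. By convexity,

$$\begin{aligned}T_n\big(f(x_n)-f(v)\big)-T_{n-1}\big(f(x_{n-1})-f(v)\big)&\le\langle Fx_n,\ T_{n-1}(x_n-x_{n-1})+n(x_n-v)\rangle\\&=\langle G_n(z_n),z_n-v\rangle.\end{aligned}$$

Summing and using the convexity of $\varphi$, we obtain $T_n\big((f+\varphi)(x_n)-(f+\varphi)(v)\big)\le102\Lambda^2L$. □

The averaging in (ii) is that of Cutkosky [28]. Identity (3.6) is closely related to the potential argument for Halpern's iteration in [9].

We now turn to (1.2). Let $X_1,X_2,Z$ be UMD spaces, and let $D_i>0$ bound the diameter of $Q_i$. Give $X=X_1\times X_2\times Z^*$ the norm defined by

$$\|(x,y,\zeta)\|^2=\frac13\Big(\frac{\|x\|^2}{D_1^2}+\frac{\|y\|^2}{D_2^2}+\frac{\|\zeta\|^2}4\Big),$$

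and fix a Burkholder system on it with constant $\Lambda$. One may take $\Lambda=\max\{\beta(X_1),\beta(X_2),\beta(Z)\}$. For Lebesgue spaces one may instead add the explicit systems of Lemma 2.8. For $\mu\ge0$, put

$$\begin{gathered}K=Q_1\times Q_2\times\{\|\zeta\|\le1\},\qquad F(x,y,\zeta)=(F_1x+A^*\zeta,\ F_2y-B^*\zeta,\ By-Ax),\\ \varphi=\mu\,\nu(x,y),\qquad \nu(x,y)=\|x\|^2+\|y\|^2.\end{gathered}$$

**Theorem 3.6** *Let $F_1,F_2$ be monotone and Rademacher–Lipschitz with constants $L_1,L_2$, and suppose that $\Gamma\ne\emptyset$. Let $(x_n,y_n,\zeta_n)$ be the point given by Theorem 3.5(i) after $n$ iterations, and put*

$$\eta_n=\frac{306\Lambda^2}{n}\big(L_1D_1^2+L_2D_2^2+\|A\|D_1+\|B\|D_2\big).$$

(i) *If $\mu=0$, then $\|Ax_n-By_n\|\le\eta_n$. Moreover, for all $(x,y)\in Q_1\times Q_2$ with $Ax=By$,*

$$\langle F_1x_n,x_n-x\rangle+\langle F_2y_n,y_n-y\rangle\le\eta_n.$$

(ii) *Suppose in addition that $X_1,X_2$ are uniformly convex and $F_1,F_2$ are inverse strongly monotone. For each $n$, make a separate run of $n$ iterations with $\mu=\mu_n>0$, where $\mu_n\to0$ and $n\mu_n\to\infty$. Then $\|Ax_n-By_n\|=O(\mu_n)$, and $(x_n,y_n)$ converges strongly to the minimizer of $\nu$ over $\Gamma$.*

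*Proof* The set $K$ has diameter at most $1$. The operator $F$ is the sum of $(F_1,F_2,0)$ and a skew linear operator, so it is monotone. The first summand has Rademacher–Lipschitz constant at most $3\max_iL_iD_i^2$. The second has norm at most $6(\|A\|D_1+\|B\|D_2)$.

Apply Theorem 3.5(i) with $v=(x,y,\zeta)$, where $Ax=By$, and take the supremum over $\|\zeta\|\le1$. This gives

$$\langle F_1x_n,x_n-x\rangle+\langle F_2y_n,y_n-y\rangle+\|Ax_n-By_n\|+\mu\,\nu(x_n,y_n)\le\eta_n+\mu\,\nu(x,y). \tag{3.7}$$

For $(x,y)\in\Gamma$, the first two terms are nonnegative by monotonicity. This proves (i).

For (ii), recall Minty's lemma: for a continuous monotone $F_i$, a point $x\in Q_i$ belongs to $\mathrm{VIP}(Q_i,F_i)$ if and only if $\langle F_iv,x-v\rangle\le0$ for all $v\in Q_i$. Hence $\Gamma$ is closed and convex, and $\nu$ has a unique minimizer $(x^*,y^*)$ on it.

Use this point in (3.7). Each of the first three terms is $O(\mu_n)$, and

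$$\limsup_n\nu(x_n,y_n)\le\nu(x^*,y^*). \tag{3.8}$$

Inverse strong monotonicity gives $\tau\|F_1x_n-F_1x^*\|^2\le\langle F_1x_n,x_n-x^*\rangle\to0$. Thus, for every $v\in Q_1$,

$$\langle F_1v,x_n-v\rangle\le\langle F_1x_n,x_n-v\rangle\le\langle F_1x_n,x_n-x^*\rangle+D_1\|F_1x_n-F_1x^*\|\to0.$$

The same argument applies to $y_n$. So every weak cluster point of $(x_n,y_n)$ lies in $\Gamma$, and by (3.8) it equals $(x^*,y^*)$. The sequence therefore converges weakly, and $\nu(x_n,y_n)\to\nu(x^*,y^*)$. Uniform convexity gives strong convergence. □

**Remark 3.7**

(i) For deterministic methods, the residual order $1/n$ is optimal for linear equations on a Hilbert ball [11]. Since $\ell^2$ is isomorphic to a complemented subspace of $L^p[0,1]$, it is also optimal for split equality problems between $L^p[0,1]$ and $L^r[0,1]$, for every $1<p,r<\infty$.

(ii) Theorem 3.5(ii) becomes false in $\ell^p$, $p>2$, if "Rademacher–Lipschitz" is replaced by "Lipschitz". This follows from the lower bound of order $n^{-1-2/p}$ in [15].

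(iii) If $L$ is known, use the system of Lemma 2.7, fix $\lambda=2\beta L$ and omit Step 4. By (2.1), the last two terms of (3.4) sum to at most $L\|Y^+\|^2$. The bound in Theorem 3.5(i) then improves to $\beta(X)^2LD^2/n$.

(iv) Compared with [1], we obtain a rate, work outside Hilbert spaces, and do not need the constants of inverse strong monotonicity. We assume bounded constraint sets, and we do not treat the demicontractive operators or the general maximal monotone inclusions considered there.

## 4 Applications

**Corollary 4.1** *Let $X,Z$ be UMD spaces with constants at most $\beta$, and let $A:X\to Z$ be bounded and linear. Let $Q\subset X$ and $P\subset Z^*$ be nonempty closed convex sets with diameters at most $D_1$ and $D_2$. Let $\varphi_1,\varphi_2$ be convex and continuous on $Q,P$, respectively. After at most $2n$ applications of each of $A$ and $A^*$, the problem*

$$\min_{x\in Q}\max_{\zeta\in P}\ \langle\zeta,Ax\rangle+\varphi_1(x)-\varphi_2(\zeta)$$

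*is solved with duality gap at most $102\beta^2\|A\|D_1D_2/n$.*

*Proof* Use the squared norm $(\|x\|^2/D_1^2+\|\zeta\|^2/D_2^2)/2$. Then $Q\times P$ has diameter at most $1$, and $F(x,\zeta)=(A^*\zeta,-Ax)$ has norm at most $2\|A\|D_1D_2$. For $\varphi=\varphi_1+\varphi_2$, the supremum in Theorem 3.5(i) is the duality gap. □

**Intensity-modulated radiation therapy** Consider the two machines of [1]. Their intensities range over order intervals $Q_1,Q_2\subset L^p$ with diameters at most $D_1,D_2$. The dose operators $A,B$ take values in $L^r$, whose norm is the equivalent uniform dose with exponent $r$. Let $\mathcal C\subset L^r$ be a nonempty bounded closed convex set of admissible doses, and let

$$f(x,y)=\|Ax-By\|_r+\operatorname{dist}(Ax,\mathcal C).$$

If $\sigma_{\mathcal C}$ is the support function of $\mathcal C$, then

$$f(x,y)=\max_{\|\zeta\|\le1,\ \|\xi\|\le1}\ \langle\zeta,Ax-By\rangle+\langle\xi,Ax\rangle-\sigma_{\mathcal C}(\xi).$$

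For $1<p,r<\infty$, Corollary 4.1 gives

$$f(x_n,y_n)-\min_{Q_1\times Q_2}f\le C_{p,r}\,\frac{\|A\|D_1+\|B\|D_2}{n}.$$

The prescription need not be consistent, and $C_{p,r}$ does not depend on the numbers of beamlets and voxels. With at most $N$ of each, the exponents $1$ and $\infty$ are also allowed, with a constant $O(\log^22N)$.

**Matrix games** Let $X$ and $Z$ be any of the spaces $\ell^p_N$ or $S^p_N$, $1\le p\le\infty$, possibly with different exponents. On subsets of the unit balls, Corollary 4.1 gives duality gap $\epsilon\le\|A\|$ after

$$O\big(\|A\|\,\epsilon^{-1}\log^2 2N\big)$$

applications of $A$ and $A^*$. For the box and the simplex this matches [16, 18] up to logarithms, without using the entrywise absolute value of $A$.

For box-spectraplex games with symmetric matrices $A_i$, the bound of [18] involves $\|\sum_i|A_i|\|$ and requires access to the matrices $|A_i|$. Its authors ask whether this access can be avoided. Our bound does not use it and involves only

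$$\max_{\|x\|_\infty\le1}\Big\|\sum_ix_iA_i\Big\|.$$

If $A_i=E_{1i}+E_{i1}$ for $2\le i\le N$, where $E_{ij}$ are the matrix units, the two quantities are $N-1$ and $\sqrt{N-1}$. This answers the question for the number of operator applications only. We have no closed form for $R$ on Schatten classes and claim no running time there.

## 5 Example

Let $X_1=X_2=Z=L^4(\mathbb R)$ and $F_1=F_2=0$. Let $A$ be the Hilbert transform, let $B$ be any bounded operator, and let $Q_1,Q_2$ be order intervals with $\Gamma\neq\emptyset$.

Since $A^2=-I$, the operator $A$ does not factor through a Hilbert space. The absolute value of its kernel is not locally integrable, so it provides no bounded positive majorant. Accelerated minimization of the squared residual [14] guarantees a residual of order $n^{-3/4}$. Theorem 3.6 gives order $n^{-1}$, with the explicit constant $\Lambda=6\sqrt3+3$.

Here Step 2 takes a simple form. The function $R$ is differentiable, and its derivative at $Y'$ in a direction $J_{k+1}\delta$ vanishes. By (B2), for $\varphi=0$ condition (3.1) is equivalent to

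$$\langle\theta+\lambda\,\partial_zR(z_n,Y'),\ v-z_n\rangle\ge0\quad\text{for all }v\in K.$$

In each translated and normalized block, put $S=(|Y|_{\ell^2}^2+(z-w)^2)^{1/2}$. In the two $L^4$ blocks, Lemma 2.8 gives

$$\partial_zR=\frac{3\sqrt3}{16}\,z\,\big(|z|+\max\{S,3|z|\}\big)^2.$$

In the dual $L^{4/3}$ block, with $S'=\min\{S,3|z|\}$, it gives

$$\partial_zR=4^{2/3}\operatorname{sgn}(z)\,\frac{|z|+\frac23S'}{(|z|+S')^{2/3}},$$

understood as $0$ where $z=0$.

The history is thus stored as one function $|Y|_{\ell^2}^2$ per block. On the order intervals, Step 2 separates into one scalar problem at each point. The dual ball adds a single scalar multiplier.

## 6 Conclusion

On bounded convex sets in UMD spaces, monotone Rademacher–Lipschitz variational inequalities and split equality problems admit the Hilbert space rate $O(1/n)$ in the number of operator evaluations. No operator norm has to be known. The proof replaces strong convexity by Burkholder's convexity along martingale transforms. We do not know whether ordinary Lipschitz continuity suffices in Theorem 3.5(i), or whether Step 2 can be carried out efficiently in Schatten classes.
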